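\documentclass[10pt, a4paper]{scrartcl}

\usepackage{latexsym}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[authoryear, round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\qed}{\hfill$\Box$}
\newcommand{\Pm}{\mathrm{P}}
\newcommand{\Qm}{\mathrm{Q}}

\title{A short proof of Fisher consistency and inconsistency under prior
probability shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\citet{T17} found that, under prior probability shift, Adjusted Classify \&
Count and the EM-algorithm are Fisher consistent estimators of class
prevalences, whereas CDE-Iterate is not. The negative finding rests on
numerical iteration in a binormal model. We replace the computation by one
inequality: a Bayes classifier has no more false positives than true positives.
It follows that the limit of CDE-Iterate is Fisher consistent only when the
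classes can be separated without error. The other consistency, inconsistency
and convergence claims of that paper are also proved here, each in a few lines
and without numerical work.
\end{abstract}

\section{Introduction}
\label{se:intro}

A lender may care less about which borrowers will default than about how many.
Estimating such \textbf{class prevalences} from unlabelled test data is known
as \textbf{quantification} \citep{F08}. The usual model is \textbf{prior
probability shift}: the prevalences change after training, but the distribution
of the features within each class does not. An estimator is \textbf{Fisher
consistent} if it returns the true prevalence when it is given population
distributions in place of samples.

\citet{T17} examined three estimators for this property. His main result is
that Adjusted Classify \& Count (ACC) and the EM-algorithm have it, while
CDE-Iterate converges but can have the wrong limit. He also showed that ACC and
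EM lose the property under more general shifts. All the negative statements
are read off from computed tables. Theorem~\ref{th:main} below collects these
claims, and our proof differs from his in three respects:
\begin{itemize}
\item The failure of CDE-Iterate follows from a single observation. A Bayes
classifier predicts a class only where that class is at least as likely as the
other, so its count is at most twice its number of true positives. If the class
is rare enough, fewer than half of its members are detected. The count is then
too small, and the true prevalence cannot be a fixed point. Treating separately
the instances that are positive with certainty extends this to every model with
overlapping classes.
\item For EM, one identity shows at once that the true prevalence solves the
likelihood equation and that nothing else does. No uniqueness theorem is
imported.
\item The binormal counter-examples are verified by hand, for all parameter
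values.
\end{itemize}

Several ingredients are known. That hard class assignments bias mixture
estimates was shown by \citet{BW78}, and a sequential relative of CDE-Iterate is
the decision-directed receiver of \citet{DS70}. \citet{F08} remarks that a count
is correct when the two kinds of error cancel, and \citet{T16} analyses the
counting error of a fixed classifier. The bound of one half on the precision of
a Bayes classifier is folklore. We are not aware of its earlier use to
characterise the consistency of CDE-Iterate. EM is usually analysed through
concavity of the likelihood \citep{T14, NAF26} or the Kullback-Leibler distance
\citep{GWBL20}. The identity we use instead is equivalent to the formula for the
mean posterior probability in Section~3 of \citet{T14}, and we claim no novelty
for it. The arguments for ACC and for the convergence of CDE-Iterate were
already short in \citet{T17}; we repeat them in condensed form.

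The note is arranged as follows:
\begin{itemize}
\item Section~\ref{se:setting} defines the estimators and states the theorem.
\item Section~\ref{se:three} proves the statements about general models.
\item Section~\ref{se:examples} treats the binormal model, and
Section~\ref{se:concl} concludes.
\item Appendix~\ref{se:conv} contains the convergence argument.
\end{itemize}

\textbf{Notation.} An instance has features $X\in\mathcal{X}$ and class
$Y\in\{0,1\}$, where $0$ is the positive class.
\begin{itemize}
\item $\Pm$, $\Qm$: Training and test distributions of $(X,Y)$. For measurable
$H\subset\mathcal{X}$, we write $\Qm[H]$ for $\Qm[X\in H]$.
\item $p=\Pm[Y=0]$, $q=\Qm[Y=0]$: Prevalences, both assumed to lie in $(0,1)$.
\item $\Pm_i$: Distribution of $X$ given $Y=i$ under $\Pm$.
\item $f_i$, $h_i$: Densities of $X$ given $Y=i$ under $\Pm$ and $\Qm$
respectively, with respect to a common measure $\lambda$.
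\item $R=f_0/f_1$: Training set density ratio.
\end{itemize}

\section{Estimating class prevalences}
\label{se:setting}

\subsection{Bayes classifiers}

We identify a classifier with the set $H$ on which it predicts class $0$. For a
weight $t\in[0,1]$, its cost is
\[
t\,\Pm_0[H^c]+(1-t)\,\Pm_1[H]
\ =\ \int_{H^c} t\,f_0\,d\lambda+\int_H(1-t)\,f_1\,d\lambda .
\]
The cost is minimal if and only if $H$ selects the smaller integrand almost
everywhere, ties being arbitrary. Put $S=f_1/(f_0+f_1)$, with $S=\infty$ where
$f_0+f_1=0$. Then
\begin{equation}\label{eq:sets}
\{S<t\}=\{(1-t)f_1<t f_0\},\qquad
\{S\le t\}=\{(1-t)f_1\le t f_0,\ f_0+f_1>0\}.
\end{equation}
Both sets are minimisers. We call $\{S<t\}$ the \textbf{Bayes classifier} for the
weight $t$.

\subsection{Dataset shift and Fisher consistency}

For fixed $\Pm$, we consider two families of test distributions:
\begin{itemize}
\item \textbf{Prior probability shift}, $\mathcal{Q}_{\mathrm{prior}}$. Here
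$h_i=f_i$ for $i=0,1$, so that
\begin{equation}\label{eq:mix}
\Qm[H]\ =\ q\,\Pm_0[H]+(1-q)\,\Pm_1[H]\quad\text{for all measurable } H.
\end{equation}
\item \textbf{Invariant density ratio}, $\mathcal{Q}_{\mathrm{invariant}}$. Here
$h_0/h_1=f_0/f_1$, that is, $h_i=w\,f_i$ for $i=0,1$ with a common function
$w>0$. This family contains $\mathcal{Q}_{\mathrm{prior}}$.
\end{itemize}

\begin{definition}
An estimator $T$ is Fisher consistent in a family $\mathcal{Q}$ if
$T(\Qm)=\Qm[Y=0]$ for every $\Qm\in\mathcal{Q}$.
\end{definition}

We say that the classes \textbf{overlap} if $\lambda(f_0f_1>0)>0$ or,
equivalently, $\Pm_0[S=0]<1$. This is the case unless some classifier is free
of error.

\subsection{The estimators and the main result}

We use the population versions of the three estimators given by \citet{T17}.

\textbf{ACC} \citep{GB66, F08}. For a classifier $H$ with
$\Pm_0[H]\ne\Pm_1[H]$, the estimate is
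\begin{equation}\label{eq:ACC}
\frac{\Qm[H]-\Pm_1[H]}{\Pm_0[H]-\Pm_1[H]}.
\end{equation}

\textbf{EM} \citep{PC76, SLD02}. The estimate is the zero in $(0,1)$ of
\begin{equation}\label{eq:EM}
G(t)\ =\ \mathrm{E}_{\Qm}\left[\frac{f_0(X)-f_1(X)}{t f_0(X)+(1-t)f_1(X)}\right],
\end{equation}
provided there is exactly one. Where $f_1>0$, the fraction equals
$(R-1)/(1+t(R-1))$.

\textbf{CDE-Iterate} \citep{XW09}. The current estimate is used as the weight of
a Bayes classifier, whose count on the test set becomes the next estimate:
\begin{equation}\label{eq:CDE}
t_{k+1}\ =\ \Qm[S<t_k],\qquad k\ge0 .
\end{equation}
The initial weight $t_0\in(0,1)$ is fixed but arbitrary; the standard choice is
$t_0=p$. We write CDE$k$ for $t_k$ and CDE$\infty$ for
$t_\infty=\lim_k t_k$.\footnote{This is the algorithm of Appendix~B of
\citet{T17}, with $t_0=a_0^{(0)}/(a_0^{(0)}+a_1^{(0)})$ and $t_{k+1}=q_k$. In
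Section~3.3 of the arXiv version, the threshold for the posterior probability is
printed as $c_0/(c_0+c_1)$. The cost criterion of that paper gives
$c_1/(c_0+c_1)$, in agreement with its appendix.}

\begin{theorem}\label{th:main}
Assume $\Pm_0\ne\Pm_1$.
\begin{itemize}
\item[(i)] ACC is Fisher consistent in $\mathcal{Q}_{\mathrm{prior}}$.
\item[(ii)] EM is well-defined and Fisher consistent in
$\mathcal{Q}_{\mathrm{invariant}}$, hence also in $\mathcal{Q}_{\mathrm{prior}}$.
\item[(iii)] For every test distribution $\Qm$, the sequence $(t_k)$ is monotone,
and its limit satisfies
\begin{equation}\label{eq:limit}
t_\infty\ =\ \begin{cases}
\Qm[S\le t_\infty], & \text{if } t_k>t_\infty \text{ for all } k\ge1,\\
\Qm[S< t_\infty], & \text{otherwise.}
\end{cases}
\end{equation}
\item[(iv)] CDE$\infty$ is Fisher consistent in $\mathcal{Q}_{\mathrm{prior}}$ if
and only if the classes do not overlap. If they overlap, it is wrong for all
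sufficiently small $q$.
\item[(v)] Let $\Pm_0=\mathcal{N}(\mu,\sigma^2)$ and
$\Pm_1=\mathcal{N}(\nu,\sigma^2)$ with $\mu<\nu$ and $\sigma>0$.
\begin{itemize}
\item[a)] In $\mathcal{Q}_{\mathrm{prior}}$, no CDE$k$ with $1\le k\le\infty$ is
Fisher consistent, and CDE$\infty$ is wrong for every $q\ne\frac12$.
\item[b)] Let $p=t_0=\frac12$ and $H=\{S<\frac12\}$. There is
$\Qm\in\mathcal{Q}_{\mathrm{invariant}}$ with $q=p$ for which ACC and all CDE$k$,
$1\le k\le\infty$, are wrong.
\item[c)] For any fixed test densities with $h_0=\sqrt{R}\,h_1$, EM fails to
return $q$ for all sufficiently small $q$.
\end{itemize}
\end{itemize}
\end{theorem}

Without the assumption $\Pm_0\ne\Pm_1$, the prevalence is not identifiable.
Parts (i), (ii) and (iii) are the result of Section~3.1, Proposition~2 and
Proposition~6 of \citet{T17}; the last is translated by means of
\eqref{eq:sets}. Part (v) contains the inconsistency claims of his
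Sections~4.2--4.4, where $(\mu,\nu,\sigma)=(0,2,1)$. Part (iv) extends his
principal counter-example to all models with overlap.

\section{Three approaches revisited}
\label{se:three}

\subsection{Adjusted Classify \& Count}

\textbf{Proof of (i).} Solving \eqref{eq:mix} for $q$ gives \eqref{eq:ACC}. \qed

\subsection{EM-algorithm}

\textbf{Proof of (ii).} Put $\delta=h_0-h_1$ and $m_t=t\,h_0+(1-t)\,h_1$. The
factor $w$ cancels, so the fraction in \eqref{eq:EM} is $\delta/m_t$. The density
of $X$ under $\Qm$ is $m_q=m_t+(q-t)\,\delta$, and $\int\delta\,d\lambda=0$.
Integrating over $\{h_0+h_1>0\}$, we obtain for $0<t<1$
\begin{equation}\label{eq:identity}
G(t)\ =\ \int\frac{\delta}{m_t}\,\bigl(m_t+(q-t)\,\delta\bigr)\,d\lambda
\ =\ (q-t)\int\frac{\delta^2}{m_t}\,d\lambda .
\end{equation}
The last integral is finite because $|\delta|/m_t\le1/\min(t,1-t)$, and it is
positive because $\Pm_0\ne\Pm_1$. Hence $G(t)=0$ if and only if $t=q$. \qed

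\subsection{CDE-Iterate}

If any counter-example will do, one binary feature suffices. Let $X=Y$ with
probability $\frac34$ in each class. By \eqref{eq:mix}, each of the four possible
classifiers has its count in the closed set $\{0,1\}\cup[\frac14,\frac34]$. So
neither an iterate nor the limit can equal a prevalence $q<\frac14$. The general
argument, which also covers continuous features, is hardly longer.

\textbf{Proof of (iv).} By \eqref{eq:sets}, $(1-q)f_1\le q f_0$ on $\{S\le q\}$,
and $f_1=0$ on $\{S=0\}$. Therefore
\begin{equation}\label{eq:key}
\Qm[S\le q]\ =\ \int_{\{S\le q\}}\bigl(q f_0+(1-q)f_1\bigr)\,d\lambda
\ \le\ q\,\bigl(\Pm_0[S=0]+2\,\Pm_0[0<S\le q]\bigr).
\end{equation}
As $q\downarrow0$, the last bracket tends to $\Pm_0[S=0]$, which is less than $1$
if the classes overlap. Then $\Qm[S\le q]<q$ for all small $q$. But
$\Qm[S\le t_\infty]\ge t_\infty$ by \eqref{eq:limit}, so $t_\infty\ne q$.

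If the classes do not overlap, then almost surely $S=0$ in class $0$ and $S=1$ in
class $1$. Thus $\Qm[S<t]=q$ for all $t\in(0,1)$, and $t_k=q$ for all $k\ge1$.
\qed

The proof gives an explicit range of failure which does not depend on $t_0$:
CDE$\infty$ is wrong whenever $\Pm_0[0<S\le q]<\Pm_0[S>q]$.

\section{Binormal examples}
\label{se:examples}

For the training distribution of part (v), we have
\[
R(x)=e^{-a\,(x-b)},\qquad\text{with}\quad
a=\frac{\nu-\mu}{\sigma^2}>0,\quad b=\frac{\mu+\nu}{2}.
\]
Hence $S=1/(1+R)$ is an increasing bijection from $\mathbb{R}$ onto $(0,1)$.

\subsection{Test set: prior probability shift}

Normal densities overlap, so (iv) already shows that CDE$\infty$ is not Fisher
consistent. It remains to treat early stopping and prevalences that are not
small.

\textbf{Proof of (v)\,a).} Put $s_0=t_0$ and $s_{k+1}=\frac12\,\Pm_1[S<s_k]$. These
numbers are positive and do not depend on $q$. For $q\le\frac12$, induction with
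\eqref{eq:mix} gives $t_k\ge s_k$. So for finite $k\ge1$, CDE$k$ overestimates
every $q<s_k$.

For $k=\infty$, choose $c$ with $S(c)=q$, and let $\kappa$ be the common value of
$q f_0(c)$ and $(1-q)f_1(c)$. The counting error is the probability of a false
positive minus that of a false negative:
\begin{align*}
\Qm[S<q]-q\ &=\ \int_0^\infty\bigl((1-q)\,f_1(c-u)-q\,f_0(c+u)\bigr)\,du\\
&=\ \kappa\int_0^\infty e^{-u^2/(2\sigma^2)}
\Bigl(e^{u(c-\nu)/\sigma^2}-e^{u(\mu-c)/\sigma^2}\Bigr)\,du .
\end{align*}
The integrand has the sign of $c-b$, which is the sign of $q-\frac12$. Since
$\Qm[S=q]=0$, the value $t_\infty=q$ is incompatible with \eqref{eq:limit} unless
$q=\frac12$. \qed

In particular, if $p\ne\frac12$, then CDE$\infty$ is wrong even for $\Qm=\Pm$.

\subsection{Test set: other densities, same density ratio}

\textbf{Proof of (v)\,b).} Let $h_1=a\,R\,e^{-R}$, $h_0=R\,h_1$ and $q=\frac12$.
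The substitution $r=R(x)$ turns $h_1$ and $h_0$ into the probability densities
$e^{-r}$ and $r\,e^{-r}$ on $(0,\infty)$. This defines
$\Qm\in\mathcal{Q}_{\mathrm{invariant}}$. As $H=\{R>1\}$,
\[
t_1\ =\ \Qm[H]\ =\ \frac12\int_1^\infty(1+r)\,e^{-r}\,dr\ =\ \frac{3}{2e}
\ >\ \frac12\ =\ t_0 .
\]
By monotonicity, $t_k\ge t_1>q$ for $1\le k\le\infty$. By symmetry about $b$, we
have $\Pm_0[H]=1-\Pm_1[H]>\frac12$. So the ACC estimate \eqref{eq:ACC} equals
$\frac12$ only if $\Qm[H]=\frac12$, which is not the case. \qed

\subsection{Test set: square root of the density ratio}

The condition $h_0=\sqrt{R}\,h_1$ holds for the densities constructed in
Section~4.4 of \citet{T17}. It also holds for those of
$\mathcal{N}(\mu,2\sigma^2)$ and $\mathcal{N}(\nu,2\sigma^2)$.

\textbf{Proof of (v)\,c).} EM can return $q$ only if
\[
\int\frac{R-1}{1+q\,(R-1)}\,\bigl(q\,h_0+(1-q)\,h_1\bigr)\,dx\ =\ 0 .
\]
For $q\le\frac12$, the integrand is at least $-2\,(h_0+h_1)$. By Fatou's lemma and
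$\int\sqrt{R}\,h_1\,dx=1$, the lower limit of the integral as $q\downarrow0$ is at
least
\[
\int(R-1)\,h_1\,dx\ =\ \int\bigl(\sqrt{R}-1\bigr)^2\,h_1\,dx\ >\ 0 .
\]
Hence the integral is positive for all small $q$. \qed

\section{Conclusions}
\label{se:concl}

The contrast between EM and CDE-Iterate comes down to two formulae. By
\eqref{eq:identity}, the function that defines EM is a positive multiple of
$q-t$. By \eqref{eq:key}, the Bayes classifier undercounts a sufficiently rare
class that overlaps with the other, even when it is given the true prevalence.
Thus the failure observed by \citet{T17} does not depend on normality or on the
initial weight. At population level, the limit of CDE-Iterate is correct for all
prevalences only in the separable case, where a single count is already exact.

\begin{thebibliography}{99}

\bibitem[Bryant and Williamson(1978)]{BW78}
P.~Bryant and J.~A. Williamson. Asymptotic behaviour of classification maximum
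likelihood estimates. \emph{Biometrika}, 65:273--281, 1978.

\bibitem[Davisson and Schwartz(1970)]{DS70}
L.~D. Davisson and S.~C. Schwartz. Analysis of a decision-directed receiver with
unknown priors. \emph{IEEE Transactions on Information Theory}, 16:270--276, 1970.

\bibitem[Forman(2008)]{F08}
G.~Forman. Quantifying counts and costs via classification. \emph{Data Mining and
Knowledge Discovery}, 17:164--206, 2008.

\bibitem[Garg et~al.(2020)]{GWBL20}
S.~Garg, Y.~Wu, S.~Balakrishnan, and Z.~C. Lipton. A unified view of label shift
estimation. In \emph{Advances in Neural Information Processing Systems 33}, 2020.
arXiv:2003.07554.

\bibitem[Gart and Buck(1966)]{GB66}
J.~J. Gart and A.~A. Buck. Comparison of a screening test and a reference test in
epidemiologic studies, II. \emph{American Journal of Epidemiology}, 83:593--602,
1966.

\bibitem[Ni et~al.(2026)]{NAF26}
P.~Ni, A.~Altmeier, and C.~Fisch. Certify before recalibrating: Exact support
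tests for label-shift EM in rare web streams. arXiv:2611.40223, 2026.

\bibitem[Peters and Coberly(1976)]{PC76}
C.~Peters and W.~A. Coberly. The numerical evaluation of the maximum-likelihood
estimate of mixture proportions. \emph{Communications in Statistics -- Theory and
Methods}, 5:1127--1135, 1976.

\bibitem[Saerens et~al.(2002)]{SLD02}
M.~Saerens, P.~Latinne, and C.~Decaestecker. Adjusting the outputs of a classifier
to new a priori probabilities: A simple procedure. \emph{Neural Computation},
14:21--41, 2002.

\bibitem[Tasche(2014)]{T14}
D.~Tasche. Exact fit of simple finite mixture models. \emph{Journal of Risk and
Financial Management}, 7:150--164, 2014. arXiv:1406.6038.

\bibitem[Tasche(2016)]{T16}
D.~Tasche. Does quantification without adjustments work? arXiv:1602.08780, 2016.

\bibitem[Tasche(2017)]{T17}
D.~Tasche. Fisher consistency for prior probability shift. \emph{Journal of
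Machine Learning Research}, 18(95):1--32, 2017. Numbering as in arXiv:1701.05512.

\bibitem[Xue and Weiss(2009)]{XW09}
J.~C. Xue and G.~M. Weiss. Quantification and semi-supervised classification
methods for handling changes in class distribution. In \emph{Proceedings of the
15th ACM SIGKDD Conference}, pages 897--906, 2009.

\end{thebibliography}

\appendix

\section{Convergence of CDE-Iterate}
\label{se:conv}

The argument is that of \citet[Appendix~B]{T17}. It uses only the recursion
\eqref{eq:CDE}.

\textbf{Proof of (iii).} The map $t\mapsto\Qm[S<t]$ is non-decreasing from $[0,1]$
into itself. The order between $t_0$ and $t_1$ therefore passes to every pair
$t_k$, $t_{k+1}$, so the sequence is monotone and converges. If $t_k>t_\infty$ for
all $k\ge1$, the sets $\{S<t_k\}$ decrease to $\{S\le t_\infty\}$. Otherwise the
sequence is non-decreasing or eventually constant, and from some index on these
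sets increase to $\{S<t_\infty\}$. In both cases, letting $k\to\infty$ in
\eqref{eq:CDE} gives \eqref{eq:limit}. \qed

\end{document}
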